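# Spectral convergence of hit-and-run, slice sampling and other random subspace samplers towards an anisotropic Langevin operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov chains that sample a density $e^{-U}$ on $\mathbb R^d$ by choosing a random $k$-dimensional subspace and applying a Markov update to the restricted density. Examples are hit-and-run, slice sampling, overrelaxation and multiple-try methods. We assume that $U$ has bounded Hessian and is a bounded perturbation of a strongly convex function. As $d\to\infty$, the rescaled generator approaches a diffusion operator in the norm resolvent sense. This operator depends on the update only through two numbers, computed from one step on a standard Gaussian in $\mathbb R^k$. Neither product structure nor reversibility is needed. The result gives the leading term of asymptotic variances and, for reversible updates, of the spectral gap. For hit-and-run the error is $O(d^{-1/2})$. We also find the sharp logarithmic gain of multiple-try methods on Gaussian targets.

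### Notation

| Symbol | Meaning |
|---|---|
| $\pi$ | target distribution, with density proportional to $e^{-U}$ |
| $J,\ \sigma$ | $J=\int\lvert\nabla U\rvert^2d\pi=\int\Delta U\,d\pi$ and $\sigma=J^{-1/2}$ |
| $g,\ \nu$ | $g=\sigma\nabla U$ and $\nu=g/\max\{\lvert g\rvert,1/2\}$ |
| $Z$ | $d\times k$ matrix of independent standard normal variables |
| $\gamma_k,\ \Phi$ | standard Gaussian measure on $\mathbb R^k$, normal distribution function |
| $\lvert\cdot\rvert$ | Euclidean norm, or Hilbert–Schmidt norm of a matrix |
| $\lVert\cdot\rVert,\ \langle\cdot,\cdot\rangle$ | $L^2$ norm and inner product for independent $x\sim\pi$ and $Z$ |
| $L^2_0,\ H^1$ | mean-zero functions, and Sobolev space, with respect to $\pi$ |
| $\lambda_j(T)$ | $j$-th min-max value of a self-adjoint operator $T$ on $L^2_0$ |
| $\operatorname{Gap}(P)$ | $\lambda_1(I-P)$ |
| $\operatorname{var}(f,P)$ | $\lim_n n^{-1}\operatorname{Var}\sum_{i\le n}f(X_i)$ for the stationary chain |
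| $\lambda_\pi$ | $\inf_u\lVert\nabla u\rVert^2/\operatorname{Var}_\pi u$ |

## 1 Introduction

A basic task in machine learning and statistics is to sample from a density on $\mathbb R^d$ when only its values are available. Many methods for this task choose one or a few random directions and move within their span. Hit-and-run [6] draws an exact sample along the chosen line. Slice sampling [14], overrelaxation [1] and multiple-try methods [13] use other updates, and the Metropolis walk tests a single point.

We ask how fast these methods are when $d$ is large. How much does exact sampling along a line gain over testing one point, and which features of the update determine the spectral gap and the variance of ergodic averages?

The known comparisons are one-sided or leave large factors undetermined. Rudolf and Ullrich [17] showed that hit-and-run dominates slice sampling along lines, which dominates a lazy Metropolis walk. For $mI\preceq\nabla^2U\preceq KI$, Ascolani, Lavenant and Zanella [3] proved that $k$-dimensional hit-and-run contracts entropy at rate $km/(Kd)$. Andrieu, Lee, Power and Wang [2] bounded the Metropolis gap below by a constant times $m/(Kd)$. Sharper rates for hit-and-run are known for Gaussian targets [7]. Pozza and Zanella [15] bounded the gain from multiple proposals by logarithmic factors.

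Exact constants come from the optimal scaling theory of Roberts, Gelman and Gilks [16], extended to multiple tries in [5, 9] and to certain dependent targets in [19]. That theory treats one Metropolis-type algorithm at a time. It gives weak limits of a few coordinates, or Mosco convergence [20], and neither determines the spectral gap. To our knowledge, the leading term of the gap of hit-and-run, or of slice sampling along lines, has not been determined for general strongly log-concave targets.

We answer both questions with one theorem for general updates. The update may depend nonlinearly on the whole restricted density, may make unbounded steps, and need not be reversible. The proof has two main ideas. First, on a random subspace the target is nearly Gaussian, and every smooth function is nearly a combination of $k+1$ fixed Hermite polynomials and a constant. Second, invariance alone lets us write the action of the update on these polynomials as a divergence. No formula for the transition density is needed.

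### 1.1 Construction of the samplers

Let $\mathcal U_d(m,K,B)$ be the set of $U\in C^2(\mathbb R^d)$ such that $\|\nabla^2U\|_{\rm op}\le K$ and $|U-U_0|\le B$ for some $U_0\in C^2$ with $\nabla^2U_0\succeq mI$. Here $0<m\le K$ and $B\ge0$, so the target may be multimodal.

Fix $k\ge1$. An *update rule* assigns a probability measure $q_V$ on $\mathbb R^k$ to each $V$ that has $V(0)=0$ and belongs to some class $\mathcal U_k(m',K',B')$. Potentials carry the topology of locally uniform convergence, and $V\mapsto q_V$ is Borel. For a potential $W$ in any such class, the rule defines the Markov operator
$$Q_W\varphi(y)=\int\varphi(y+t)\,q_{W(y+\cdot)-W(y)}(dt).$$
We require that $Q_W$ preserve $e^{-W}dy$. The rule is *reversible* if each $Q_W$ is reversible.

The *sampler* $P$ moves from $x$ as follows. It draws $Z$, forms
$$V_{x,Z}(t)=U(x+\sigma Zt)-U(x),$$
draws $t\sim q_{V_{x,Z}}$, and goes to $x+\sigma Zt$. The factor $\sigma$ fixes the unit in which step sizes are measured.

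Throughout, $k,m,K,B$ and the rule are fixed and $d$ is sufficiently large. Constants $c,C>0$ depend only on these fixed data. All terms $O(\cdot)$ and $o(1)$ are uniform over $U\in\mathcal U_d(m,K,B)$.

### 1.2 Dirichlet forms and the limit operator

The Dirichlet form of the sampler is $\mathcal E_P(u)=\langle u,(I-P)u\rangle$. Write $Q_*$ for $Q_W$ with $W(y)=|y|^2/2$. It uses the rule only at the potentials $V_y(t)=y\cdot t+|t|^2/2$.

Let $Y\sim\gamma_k$, and let $Y'$ be the result of one step of $Q_*$ from $Y$. Define
$$a=\tfrac12\,\mathbb E|Y'-Y|^2,\qquad b=\tfrac18\,\mathbb E\big(|Y'|^2-|Y|^2\big)^2.\tag{1.1}$$
Put $A=aI+(b-a)\nu\nu^T$. Let $\mathcal L$ be the self-adjoint operator on $L^2(\pi)$ with form
$$\mathcal D(u)=\int\nabla u\cdot A\nabla u\,d\pi,\qquad u\in H^1.\tag{1.2}$$
Outside a set of small probability, $\nu$ is the unit normal to the level sets of $U$. The diffusivity is thus $a$ along level sets and $b$ across them. The coefficients in the following examples are computed in Appendix A.

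#### 1.2.1 Hit-and-run

Here $q_V(dt)\propto e^{-V(t)}dt$, and $(a,b)=(k,k/2)$. We call the sampler $\mathrm{HR}_k$.

#### 1.2.2 Slice sampling and overrelaxation

The slice rule draws a standard exponential variable $E$ and then $t$ uniformly from $\{V<E\}$. It has $(a,b)=(k,k/(k+2))$.

For $k=1$ and $|\omega|<1$, overrelaxation maps $e^{-W}$ monotonically to $\gamma_1$, replaces $y$ by a sample from $\mathcal N(\omega y,1-\omega^2)$, and maps back. It has $(a,b)=(1-\omega,(1-\omega^2)/2)$.

#### 1.2.3 Metropolis and multiple-try rules

The Metropolis rule proposes $t=\pm se_1$ with equal probability and accepts with probability $\min\{1,e^{-V(t)}\}$. Its sampler $\mathrm{Met}_s$ is the usual walk with proposal $\mathcal N(x,s^2\sigma^2I)$. We use it as a benchmark. Its coefficients are
$$a(s)=s^2\Phi(-\tfrac s2),\qquad b(s)=s^2\Big[(1+\tfrac{s^2}4)\Phi(-\tfrac s2)-\tfrac s2\Phi'(\tfrac s2)\Big].\tag{1.3}$$
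Both functions are known: $2a$ is the speed in [16], and $2b$ is the entropy dissipation coefficient in [12, eq. (20)]. The equation $a(s)=2b(s)$ has a unique positive root $s_*\approx1.851$, with $a(s_*)\approx0.6076$.

The multiple-try rule with $n$ tries and square-root weights [9, 13] has $k=2n-1$. Let $w(y,y')=e^{(W(y)-W(y'))/2}$, and let $v_1,\dots,v_k$ be a uniformly random signed permutation of the standard basis. From $y$, choose $y'=y+sv_j$, $j\le n$, with probability proportional to $w(y,y')$. Accept it with probability
$$\min\Big\{1,\ \frac{\sum_{i\le n}w(y,y+sv_i)}{w(y',y)+\sum_{i>n}w(y',y'+sv_i)}\Big\}.$$

### 1.3 Main results

#### 1.3.1 Convergence of spectra and asymptotic variances

We begin with ordinary hit-and-run.

**Theorem 1.** *Uniformly over $U\in\mathcal U_d(m,K,B)$,*
$$J\operatorname{Gap}(\mathrm{HR}_1)=\inf_u\frac{\int\big(|\nabla u|^2-\frac12(\nu\cdot\nabla u)^2\big)d\pi}{\operatorname{Var}_\pi u}+O(d^{-1/2}),$$
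*and*
$$\frac{\operatorname{Gap}(\mathrm{HR}_1)}{\operatorname{Gap}(\mathrm{Met}_{s_*})}\longrightarrow\frac1{a(s_*)}\approx1.646 .$$

This is a consequence of a general theorem, for which we need two conditions.

**Assumption 2.**

(i) For each class $\{V\in\mathcal U_k(m',K',B'):V(0)=0\}$ with $m'\le1\le K'$, the restriction of $V\mapsto q_V$ to the class is weakly continuous at $V_y$ for almost every $y$.

(ii) We have $a,b>0$. There are $c,s>0$ such that $\mathcal E_P\ge c\,\mathcal E_{\mathrm{Met}_s}$ for all large $d$ and all $U\in\mathcal U_d(m,K,B)$.

All the examples above satisfy Assumption 2. Condition (ii) excludes updates with a conserved quantity. It can always be enforced by making a Metropolis step with a small fixed probability.

**Theorem 3.** *Under Assumption 2, the operators $I-P$ and $\mathcal L$ are invertible on $L^2_0$. There is a sequence $\varepsilon_d\to0$ such that, for all $U\in\mathcal U_d(m,K,B)$,*
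$$\big\|\,[J(I-P)]^{-1}-\mathcal L^{-1}\big\|_{L^2_0\to L^2_0}\le\varepsilon_d .$$
*For $\mathrm{HR}_k$ one can take $\varepsilon_d=Cd^{-1/2}$.*

**Corollary 4.** *For every $f\in L^2_0$,*
$$\Big|\frac{\operatorname{var}(f,P)}{2J}-\langle f,\mathcal L^{-1}f\rangle\Big|\le(\varepsilon_d+\sigma^2)\|f\|^2.$$
*If the rule is reversible, then for every $j\ge1$,*
$$\Big|\frac{\lambda_j(\mathcal L)}{J\lambda_j(I-P)}-1\Big|\le\varepsilon_d\,\lambda_j(\mathcal L).$$

*Proof.* Let $u=(I-P)^{-1}f$. Up to two boundary terms, $\sum f(X_i)$ is a martingale with increments $u(X_{i+1})-Pu(X_i)$. Hence
$$\operatorname{var}(f,P)=\|u\|^2-\|Pu\|^2=2\langle f,u\rangle-\|f\|^2,$$
which gives the first claim. For a positive invertible self-adjoint operator $T$, the number $1/\lambda_j(T)$ is the $j$-th max-min value of $T^{-1}$. These values are 1-Lipschitz in operator norm, which gives the second claim. ∎

**Remark.** The limit is self-adjoint even when the rule is not reversible. An example is a shift of the quantile modulo one [18], mixed with hit-and-run. The coefficients (1.1) see only the symmetric part of $Q_*$. Irreversibility inside the subspace therefore has no effect on asymptotic variances at order $d$.

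#### 1.3.2 Explicit bounds and comparison of samplers

**Theorem 5.** *Consider a reversible rule satisfying Assumption 2. The following hold up to additive errors $O(\varepsilon_d+d^{-1/2})$.*

1. *(General bounds)*
$$\min\{a,b\}\lambda_\pi\le J\operatorname{Gap}(P)\le\min\big\{\max\{a,b\}\lambda_\pi,\ a/\|\operatorname{Cov}\pi\|_{\rm op}\big\}.$$
2. *(Curvature bound) If $\nabla^2U\succeq\mu I$ with $\mu\ge0$, then*
$$J\operatorname{Gap}(P)\ge\min\{a\mu,\ b(\mu+J/d)\}.$$
*Equality holds for $\pi=\mathcal N(0,\mu^{-1}I)$.*

**Remark.** For $B=0$, part 2 gives
$$\operatorname{Gap}(\mathrm{HR}_k)\ge\big(1-O(d^{-1/2})\big)\frac{km}{\int\Delta U\,d\pi}.$$
This replaces $Kd$ in the rate of [3] by the average trace of the Hessian. By part 1 it is sharp for every Gaussian whose precision matrix has least eigenvalue $m$. The result of [3] remains stronger in that it controls entropy and has no error term.

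**Corollary 6** (Samplers along lines). *Let $k=1$. The ratio of the gap of slice sampling to that of hit-and-run lies between $2/3-o(1)$ and $1+o(1)$. On isotropic Gaussians the ratio tends to $2/3$, and every reversible rule satisfying Assumption 2 has*
$$\operatorname{Gap}(P)\le(\sqrt2+o(1))\operatorname{Gap}(\mathrm{HR}_1).$$

*Proof.* The first claim follows by comparing the forms (1.2) for $(1,1/3)$ and $(1,1/2)$. On isotropic Gaussians, Theorem 5 gives $d\operatorname{Gap}(P)\to\min\{a,2b\}$. Since $\mathbb E\,YY'=1-a$, Jensen's inequality gives
$$2b=\tfrac12\big(3-\mathbb E\,Y^2Y'^2\big)\le\tfrac12\big(3-(1-a)^2\big).$$
The right side is at most $\sqrt2$ when $a\ge\sqrt2$. ∎

**Theorem 7** (Multiple tries).

1. *Let $k\ge2$ and $s>0$. Every reversible rule that satisfies Assumption 2 and makes only the steps $0,\pm se_1,\dots,\pm se_k$ has*
$$J\operatorname{Gap}(P)\le\frac{4\log(2k)}{\|\operatorname{Cov}\pi\|_{\rm op}}+o(1).$$
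2. *For each $\delta>0$ and all $n\ge n_0(\delta)$, the multiple-try rule with a suitable $s$ has*
$$J\operatorname{Gap}(P)\ge(4-\delta)\lambda_\pi\log n-o(1).$$

For Gaussian targets $\lambda_\pi=1/\|\operatorname{Cov}\pi\|_{\rm op}$. The two bounds then agree, including the constant 4, when $d\to\infty$ first and $n\to\infty$ afterwards.

### 1.4 Strategy of the proof and discussion

We measure the regularity of $u\in L^2(\pi)$ by the seminorm
$$[u]=\inf_{\tilde u\in H^1}\big(\sigma^{-1}\|u-\tilde u\|+\|\nabla\tilde u\|\big).$$
Theorem 3 follows from a lower bound and a consistency estimate:
$$[u]^2\le CJ\mathcal E_P(u),\qquad |\langle u,J(I-P)v-\mathcal Lv\rangle|\le o(1)\,[u]\,\|\mathcal Lv\|.$$
The second inequality allows rough $u$. This is what rules out slow modes of the sampler that the diffusion does not have.

The first inequality uses a smoothing technique from the spectral theory of graph Laplacians, due to Burago, Ivanov and Kurylev [8] and adapted to general weights by García Trillos, Gerlach, Hein and Slepčev [10]. One averages $u$ against a normalized kernel whose gradient is controlled by the transition weights. The kernel used here depends on $\nabla U$, so that the constants do not depend on $d$.

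All comparisons count iterations rather than density evaluations. We obtain a rate only for hit-and-run, since Assumption 2 (i) has no modulus of continuity.

### 1.5 Outline

Section 1.6 collects preliminary estimates. Section 2 describes functions and updates on a random subspace. Section 3 proves the lower bound. Section 4 proves consistency and Theorems 1 and 3. Section 5 proves Theorems 5 and 7.

### 1.6 Some estimates from concentration of measure

Let $c_0=e^{2B}/m$. The Bakry–Émery and Holley–Stroock theorems [4, Ch. 5] give
$$\operatorname{Ent}_\pi f^2\le2c_0\|\nabla f\|^2,\qquad\operatorname{Var}_\pi f\le c_0\|\nabla f\|^2.\tag{1.4}$$
The same inequalities hold for the normalized restriction of $e^{-U}$ to any affine subspace. By Herbst's argument [4], $\int\exp\big(c(f-\int f\,d\pi)^2\big)d\pi\le2$ for every 1-Lipschitz $f$.

Let $\bar x$ be the mean of $\pi$. Integration by parts gives $d=\int(x-\bar x)\cdot\nabla U\,d\pi\le(c_0dJ)^{1/2}$. Thus $d/c_0\le J\le Kd$, and $\sigma$ is of order $d^{-1/2}$.

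Write $\operatorname{div}_\pi F=\operatorname{div}F-\nabla U\cdot F$, so that $\mathcal Lv=-\operatorname{div}_\pi(A\nabla v)$. For compactly supported Lipschitz vector fields, mollification and integration by parts give
$$\int\operatorname{div}_\pi F\,\operatorname{div}_\pi G\,d\pi=\int\big(\operatorname{tr}(\nabla F\,\nabla G)+F\cdot\nabla^2U\,G\big)d\pi.\tag{1.5}$$
Using cutoffs, we obtain for all locally Lipschitz $F\in H^1$
$$\|\operatorname{div}_\pi F\|\le C\|F\|_{H^1}.\tag{1.6}$$

The vector $\nu$ is the projection of $2g$ onto the unit ball. Hence $\|\nabla\nu\|_{\rm op}\le2K\sigma$ and $|\nabla\nu|\le C$ almost everywhere. Checking $|g|\ge1/2$ and $|g|<1/2$ separately gives
$$|g-\nu|+|g\cdot\nu-1|+\mathbf 1_{\{|\nu|<1\}}\le5\,\big||g|-1\big|.\tag{1.7}$$

**Lemma 8.** *Let $f\in H^1$ be locally Lipschitz. Then:*

(i) $\|f\,(|g|-1)\|\le C\sigma\|f\|_{H^1}$.

(ii) $\|f\,(\sigma\operatorname{div}\nu-1)\|\le C\sigma\|f\|_{H^1}$.

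(iii) *If $0\le\chi\le1$ and $\int\chi\,d\pi\le p$, then* $\int f^2\chi\,d\pi\le C\|f\|_{H^1}^2/\log(1+1/p)$.

*Proof.* The entropy inequality and (1.4) give
$$\int f^2\varphi\,d\pi\le2c_0\|\nabla f\|^2+\|f\|^2\log\int e^\varphi d\pi.$$
The function $|\nabla U|$ is $K$-Lipschitz, and by (1.4) its mean is within $C$ of $\sqrt J$. Taking $\varphi=c(|\nabla U|-\sqrt J)^2$ proves (i). Taking $\varphi=\chi\log(1+1/p)$, for which $e^\varphi\le1+\chi/p$, proves (iii).

For (ii), write
$$f(\sigma\operatorname{div}\nu-1)=\sigma\operatorname{div}_\pi(f\nu)-\sigma\nu\cdot\nabla f+f(g\cdot\nu-1),$$
and apply (1.6), (1.7) and (i). ∎

## 2 Functions and updates on a random subspace

### 2.1 Calculus on fibres

For fixed $Z$, call the sets $x+\operatorname{range}Z$ *fibres*. For a function $\Theta(x,Z)$, let $\Pi\Theta$ be its conditional expectation given $Z$ and the fibre. Let
$$Q\Theta(x,Z)=\int\Theta(x+\sigma Zt,Z)\,q_{V_{x,Z}}(dt),\qquad T=I-Q.$$
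In the coordinate $t$, the conditional law on the fibre has density proportional to $e^{-V_{x,Z}}$, and $Q$ acts as $Q_{V_{x,Z}}$. So $Q$ is an $L^2$ contraction and commutes with multiplication by functions that are constant on fibres. Moreover,
$$\Pi T=T\Pi=0,\qquad\langle u,(I-P)v\rangle=\langle u,Tv\rangle\quad\text{for }u,v\in L^2(\pi).$$
For hit-and-run, $Q=\Pi$. Consequently every rule satisfies
$$\mathcal E_P(u)\le2\|(I-\Pi)u\|^2=2\mathcal E_{\mathrm{HR}_k}(u).\tag{2.1}$$

The gradient along fibres is $D=\sigma Z^T\nabla_x$. On $\mathbb R^k$-valued functions that are Lipschitz and compactly supported in $x$, its adjoint is
$$D^*\Psi=(Z^Tg)\cdot\Psi-\sum_iD_i\Psi_i.$$
Integration by parts on each fibre shows that $\Pi D^*\Psi=0$.

The orthogonal projection onto $\operatorname{range}Z$ has expectation $(k/d)I$. The Poincaré inequality on fibres therefore gives
$$\|(I-\Pi)u\|\le C\sigma\|\nabla u\|,\qquad u\in H^1.\tag{2.2}$$
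For general $\Theta$, the squared length of the projection of $\nabla_x\Theta$ is at most $\sigma^{-2}\operatorname{tr}[(Z^TZ)^{-1}]\,|D\Theta|^2$. The diagonal entries of $(Z^TZ)^{-1}$ have the law of $1/\chi^2_{d-k+1}$, so $\sigma^{-2}\operatorname{tr}[(Z^TZ)^{-1}]$ has bounded second moment. Cauchy–Schwarz in $Z$ gives
$$\|(I-\Pi)\Theta\|^2\le C\int(\mathbb E_Z|D\Theta|^4)^{1/2}d\pi.\tag{2.3}$$

### 2.2 Expansion of smooth functions

Fix $v\in C_c^\infty(\mathbb R^d)$ and put
$$F=\nabla v,\quad M=\|F\|_{H^1},\quad N=Z^T\nu,\quad\beta=\nu\cdot F,\quad\alpha=Z^T(F-\beta\nu).$$
Define amplitudes $\xi_i$ and polynomials $h_i$ by
$$\xi_0=\beta,\quad h_0(y)=\tfrac12(|y|^2-k),\qquad\xi_i=\alpha_i,\quad h_i(y)=y_i\quad(1\le i\le k).$$
Each amplitude satisfies $(\mathbb E_Z|\xi_i|^p)^{1/p}\le C_p|F|$. At any $x$ with $|\nu(x)|=1$, the vector $N$ has law $\gamma_k$, and $\alpha$ is centred and independent of $N$. The other points contribute little, since (1.7) and Lemma 8 with $f=|F|$ give
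$$\|F\,\mathbf 1_{\{|\nu|<1\}}\|\le C\sigma M.\tag{2.4}$$

Write $\Theta\approx\Theta'$ if, for every $2\le p<\infty$,
$$\int(\mathbb E_Z|\Theta-\Theta'|^p)^{2/p}d\pi\le C_p\sigma^2M^2.$$
By Hölder's inequality in $Z$, this relation is preserved under multiplication by a fixed polynomial in $N$.

**Lemma 9.** *Let $\xi$ be an amplitude, let $\psi:\mathbb R^k\to\mathbb R^k$ be a fixed polynomial map, and set $\delta\psi(y)=y\cdot\psi(y)-\operatorname{div}\psi(y)$. Then:*

(i) $\|(I-\Pi)\xi\|\le C\sigma M$.

(ii) $D^*(\xi\psi(N))\approx\xi\,(\delta\psi)(N)$.

(iii) $\big\|(I-\Pi)\big(\sigma^{-1}v-\sum_{i=0}^k\xi_ih_i(N)\big)\big\|\le C\sigma M$.

*Proof.* For a fixed $d\times d$ matrix $S$, the entries of $Z^TSZ-(\operatorname{tr}S)I$ are centred Gaussian polynomials of degree two. By equivalence of moments, their $L^p$ norms are at most $C_p|S|$.

Apply this to $S=\sigma\nabla\nu$. The $L^p$ norm in $Z$ of $DN-I$ is then at most $C_p(\sigma+|\sigma\operatorname{div}\nu-1|)$. That of $Z^Tg-N$ is at most $C_p|g-\nu|$. Lemma 8 with $f=|F|$ gives
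$$\xi\,(DN-I)\approx0,\qquad\xi\,(Z^Tg-N)\approx0.\tag{2.5}$$

Since $|\nabla\beta|\le C(|\nabla F|+|F|)$, we have $D\beta\approx0$. Differentiating $\alpha=Z^TF-\beta N$ now gives
$$D\alpha\approx\sigma Z^T\nabla^2v\,Z-\beta I\approx(\sigma\Delta v-\beta)I.$$
Here $\sigma\Delta v-\beta=\sigma\operatorname{div}_\pi F+(g-\nu)\cdot F$, which has norm at most $C\sigma M$ by (1.6) and Lemma 8. Thus $D\xi\approx0$ for every amplitude, and (2.3) proves (i).

The product rule, (2.5) and $D\xi\approx0$ prove (ii). They also give
$$D\sum_i\xi_ih_i(N)\approx\alpha+\beta N=Z^TF=\sigma^{-1}Dv.$$
So (iii) follows from (2.3). ∎

### 2.3 Gaussian approximation of the update

**Lemma 10.** *For each fixed $t\in\mathbb R^k$, $\ \mathbb E|V_{x,Z}(t)-V_N(t)|\le C_t\sigma$.*

*Proof.* Write $Zt=sz$, where $s=|t|$ and $z\sim\gamma_d$. Put
$$R(x,z)=U(x+s\sigma z)-U(x)-s\,g(x)\cdot z.$$
Since $|\nabla_zR|\le Ks^2\sigma^2|z|$, the Gaussian Poincaré inequality gives $\operatorname{Var}_zR\le C_t\sigma^2$.

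Set $g_r(x)=\mathbb E_z\,g(x+r\sigma z)$. Gaussian integration by parts gives
$$\mathbb E_zR=\int_0^sr\sigma\operatorname{div}g_r\,dr=\int_0^sr\,(\sigma\operatorname{div}_\pi g_r+g\cdot g_r)\,dr.$$
We have $|g_r-g|\le C_t\sigma$ and $\|g_r\|_{H^1}\le C_t$. By (1.6) and Lemma 8 with $f=1$, the bracket equals $1$ up to an $L^1$ error $C_t\sigma$. Hence $\mathbb E|R-s^2/2|\le C_t\sigma$. Finally, $sg\cdot z=t\cdot Z^Tg$ and $\|Z^Tg-N\|\le C\sigma$. ∎

**Lemma 11.** *Suppose Assumption 2 (i) holds. For every amplitude $\xi$ and fixed polynomials $h,p$,*
$$\|T(\xi h(N))-\xi p(N)\|\le\big(C\|(I-Q_*)h-p\|_{L^4(\gamma_k)}+o(1)\big)M.$$
*The constant $C$ is independent of $h$ and $p$, and the term $o(1)$ is uniform in $v$.*

*Proof.* For a fixed measurable $\varphi$ of polynomial growth, Cauchy–Schwarz in $Z$ and (2.4) give
$$\|\xi\varphi(N)\|\le\big(C\|\varphi\|_{L^4(\gamma_k)}+C_\varphi\sigma\big)M.$$
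We have $\|T\|\le2$, and $Q_*$ is a contraction on $L^4(\gamma_k)$. We may therefore approximate $h$ in $L^4(\gamma_k)$ by bounded Lipschitz functions. It remains to show, for each such function $\varphi$, that
$$\|Q(\xi\varphi(N))-\xi\,(Q_*\varphi)(N)\|=o(1)M.\tag{2.6}$$

Since $Q$ commutes with multiplication by $\Pi\xi$, Lemma 9 (i) gives
$$\|Q(\xi\varphi(N))-\xi\,Q(\varphi(N))\|\le2\|\varphi\|_\infty\|(I-\Pi)\xi\|\le C_\varphi\sigma M.$$
Consider the bounded function $R=Q(\varphi(N))-(Q_*\varphi)(N)$. We claim that $R\to0$ in probability along any sequence $U_d\in\mathcal U_d(m,K,B)$, and hence uniformly in $U$.

Define $\Gamma(V)=\int\varphi(\nabla V(t))\,q_V(dt)$. Then
$$\Gamma(V_{x,Z})=Q(\varphi(Z^Tg)),\qquad\Gamma(V_N)=(Q_*\varphi)(N).$$
Since $\|Z^Tg-N\|\le C\sigma$, it suffices to prove that $\Gamma(V_{x,Z})-\Gamma(V_N)\to0$ in probability.

With probability tending to one, the eigenvalues of $Z^TZ/d$ lie in $[1/2,2]$. On this event both potentials belong to one fixed class as in Assumption 2 (i). Hessians are uniformly bounded in that class. So if a difference of two of its members tends to zero at all rational points, it tends to zero locally uniformly, together with its gradient.

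This has two consequences. First, $\Gamma$ is continuous on the class at $V_y$ for almost every $y$. Second, by Lemma 10, $V_{x,Z}-V_N\to0$ locally uniformly in probability. Since $N$ converges in law to $Y\sim\gamma_k$, the pair $(V_{x,Z},V_N)$ converges in law to $(V_Y,V_Y)$. The continuous mapping theorem proves the claim.

Finally,
$$\|\xi R\|^2\le C\int|F|^2(\mathbb E_ZR^4)^{1/2}d\pi.$$
The factor $(\mathbb E_ZR^4)^{1/2}$ is bounded, does not depend on $v$, and has mean $o(1)$. Lemma 8 (iii) proves (2.6). ∎

## 3 Kernel-based interpolation

This section bounds $[u]$ by the energy of the sampler.

**Lemma 12.** *For every $s>0$ and $u\in L^2(\pi)$, $\ [u]^2\le C_sJ\,\mathcal E_{\mathrm{Met}_s}(u)$.*

*Proof.* Both sides are continuous on $L^2(\pi)$, so assume that $u$ is bounded. Let $\ell=s\sigma$, $G=\ell\nabla U(x)$ and $z\sim\gamma_d$. Define
$$\theta(G)=\mathbb E(1-G\cdot z)_+,\qquad\zeta=\frac{(1-G\cdot z)_+}{\theta(G)},\qquad\Lambda u(x)=\mathbb E[\zeta\,u(x+\ell z)].$$
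The function $\theta$ is $C^1$, with $|\nabla\theta|\le1$ and
$$\theta\ge\max\{1,\mathbb E(G\cdot z)_+\}\ge(1+|G|)/4.$$

Put $\Delta_z u=u(x+\ell z)-u(x)$, so that $\Lambda u-u=\mathbb E[\zeta\,\Delta_z u]$. Write $\Lambda u$ as an integral over $y=x+\ell z$ and differentiate its kernel in $x$. This is justified by Gaussian domination. The kernel has total mass one, so for each unit vector $e$ we get $\ell\,\partial_e\Lambda u=\mathbb E[\zeta_e\,\Delta_z u]$, where
$$\zeta_e=(e\cdot z)\zeta+\mathbf 1_{\{G\cdot z<1\}}\frac{G\cdot e-\ell^2z\cdot\nabla^2U\,e}{\theta}-\ell^2\zeta\,\frac{\nabla\theta\cdot\nabla^2U\,e}{\theta}.$$
Both $\zeta$ and $\zeta_e$ vanish outside $\{G\cdot z<1\}$. Their $L^4(\gamma_d)$ norms are at most $C_s$, uniformly in $x$ and $e$.

On $\{G\cdot z<1\}$, Taylor's formula bounds the Metropolis acceptance probability by $p(x,z)\ge\exp(-1-K\ell^2|z|^2/2)$. Hence
$$\mathbb E\big[p^{-2}\mathbf 1_{\{G\cdot z<1\}}\big]\le\exp(2)\,(1-2K\ell^2)^{-d/2}\le C_s.$$
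Cauchy–Schwarz gives
$$|\mathbb E[\zeta_e\,\Delta_zu]|^2\le\mathbb E[\zeta_e^2/p]\ \mathbb E[p\,(\Delta_zu)^2]\le C_s\,\mathbb E[p\,(\Delta_zu)^2],$$
and likewise for $\zeta$. Take the supremum over $e$ and integrate in $x$. We obtain
$$\|u-\Lambda u\|^2+\ell^2\|\nabla\Lambda u\|^2\le C_s\,\mathcal E_{\mathrm{Met}_s}(u).$$
Choosing $\tilde u=\Lambda u$ finishes the proof. ∎

## 4 Convergence of resolvents and eigenvalues

We first record a regularity estimate for $\mathcal L$ that is uniform in the dimension.

**Lemma 13.** *Let $a,b>0$. Then $C_c^\infty$ is a core for $\mathcal L$, and for $v\in C_c^\infty$,*
$$c\,\|\nabla v\|_{H^1}\le\|\mathcal Lv\|\le C\|\nabla v\|_{H^1}.$$

*Proof.* Use $F$ and $M$ as before. Since $|\nabla\nu|\le C$, we have $\sum_j|(\partial_jA)F|^2\le C|F|^2$. The upper bound follows from (1.6).

The matrix $\nabla F$ is symmetric. So (1.5), applied to $AF$ and $F$, gives
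$$-\langle\mathcal Lv,\operatorname{div}_\pi F\rangle=\int\Big(\sum_j\partial_j(AF)\cdot\partial_jF+AF\cdot\nabla^2U\,F\Big)d\pi\ge c\|\nabla F\|^2-C\|F\|M.$$
Together with (1.6), this yields $M\le C(\|\mathcal Lv\|+\|F\|)$. Also, $\mathcal Lv$ has mean zero, so (1.4) gives
$$c\|F\|^2\le\langle v,\mathcal Lv\rangle\le C\|F\|\,\|\mathcal Lv\|.$$
This proves the lower bound.

Now let $v\in\operatorname{Dom}\mathcal L$. The coefficients are locally Lipschitz and uniformly elliptic, so $v\in H^2_{\rm loc}$ [11, Thm. 8.8]. Let $\chi_n=\chi(\cdot/n)$, where $\chi\in C_c^\infty$ equals one near the origin. Then
$$\mathcal L(\chi_nv)=\chi_n\mathcal Lv-2A\nabla\chi_n\cdot\nabla v+v\,\mathcal L\chi_n.$$
Since $\nabla U$ grows at most linearly, $\mathcal L\chi_n$ is bounded uniformly in $n$ and tends to zero pointwise. Thus $\chi_nv\to v$ in the graph norm. Mollifying $\chi_nv$ completes the proof. ∎

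**Proposition 14.** *Under Assumption 2, for all $u\in L^2(\pi)$ and $v\in\operatorname{Dom}\mathcal L$,*
$$|\langle u,J(I-P)v-\mathcal Lv\rangle|\le o(1)\,[u]\,\|\mathcal Lv\|,$$
*uniformly in $u$ and $v$. For $\mathrm{HR}_k$ the factor $o(1)$ is at most $C\sigma$.*

*Proof.* By Lemma 13, it suffices to treat $v\in C_c^\infty$, with $M$ in place of $\|\mathcal Lv\|$.

*Step 1: writing $Tv$ as a divergence.* Fix $\eta>0$. Since $Q_*$ preserves $\gamma_k$, the functions $(I-Q_*)h_i$ lie in $L^4(\gamma_k)$ and have mean zero. Polynomials are dense in $L^4(\gamma_k)$, so there are mean-zero polynomials $p_i$ with
$$\|(I-Q_*)h_i-p_i\|_{L^4(\gamma_k)}\le\eta.$$
A Hermite polynomial $H$ of degree $n$ satisfies $\delta\nabla H=nH$. Hence $p_i=\delta\psi_i$ for some polynomial maps $\psi_i$. Put
$$S=\sum_{i=0}^k\xi_ip_i(N),\qquad\Psi=\sum_{i=0}^k\xi_i\psi_i(N).$$
Since $T=T(I-\Pi)$, Lemma 9 (ii), (iii) and Lemma 11 give
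$$\|\sigma^{-1}Tv-S\|+\|\sigma^{-1}Tv-D^*\Psi\|\le\varepsilon M,\qquad\varepsilon=C\eta+o(1).\tag{4.1}$$

For hit-and-run, take instead $p_i=h_i$ and $\eta=0$. Lemma 9 (ii) and $\Pi D^*\Psi=0$ show that $\|\Pi S\|\le C\sigma M$. Since $T=I-\Pi$, Lemma 9 alone gives (4.1) with $\varepsilon=C\sigma$.

Now split $u=r+\tilde u$ with $\tilde u\in H^1$.

*Step 2: the rough part.* Where $|\nu|=1$ we have $\mathbb E_ZS=0$, because $p_0$ has mean zero and $\alpha$ is centred and independent of $N$. By (2.4), $\|\mathbb E_ZS\|\le C_\eta\sigma M$. Hence (4.1) and Lemma 13 give
$$\sigma^{-2}|\langle r,Tv\rangle|+|\langle r,\mathcal Lv\rangle|\le(\varepsilon+C_\eta\sigma)\,M\,\sigma^{-1}\|r\|.\tag{4.2}$$

*Step 3: the smooth part.* The projection $\Pi$ annihilates $\sigma^{-1}Tv-D^*\Psi$. Put $G=\nabla\tilde u$. By (4.1) and (2.2),
$$\big|\sigma^{-2}\langle\tilde u,Tv\rangle-\langle Z^TG,\Psi\rangle\big|\le\varepsilon M\sigma^{-1}\|(I-\Pi)\tilde u\|\le C\varepsilon M\|G\|.$$

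Fix $x$ with $|\nu(x)|=1$, and let $\perp$ denote projection onto $\nu^\perp$. Then $Z^TG=Z^TG^\perp+(\nu\cdot G)N$. The pair $(Z^TG^\perp,\alpha)$ is centred, is independent of $N$, and has cross-covariance $(G^\perp\cdot F^\perp)I$. Therefore
$$\mathbb E_Z[Z^TG\cdot\Psi]=(G^\perp\cdot F^\perp)\sum_{i=1}^k\int\nabla h_i\cdot\psi_i\,d\gamma_k+(\nu\cdot G)\beta\int\nabla h_0\cdot\psi_0\,d\gamma_k.$$
Gaussian integration by parts and invariance of $\gamma_k$ give
$$\int\nabla h_i\cdot\psi_i\,d\gamma_k=\int h_ip_i\,d\gamma_k=\tfrac12\mathbb E\big(h_i(Y')-h_i(Y)\big)^2+O(\eta).$$
By (1.1), it follows that $\mathbb E_Z[Z^TG\cdot\Psi]=G\cdot AF+O(\eta|G||F|)$.

Where $|\nu|<1$, both $\mathbb E_Z[Z^TG\cdot\Psi]$ and $G\cdot AF$ are bounded by $C_\eta|G||F|$, so (2.4) applies. Since $\int G\cdot AF\,d\pi=\langle\tilde u,\mathcal Lv\rangle$, we conclude that
$$\big|\sigma^{-2}\langle\tilde u,Tv\rangle-\langle\tilde u,\mathcal Lv\rangle\big|\le(C\varepsilon+C\eta+C_\eta\sigma)M\|\nabla\tilde u\|.\tag{4.3}$$

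Add (4.2) and (4.3) and minimize over $\tilde u$. For hit-and-run this gives the factor $C\sigma$. In general, the best factor has upper limit at most $C\eta$ as $d\to\infty$, and $\eta$ was arbitrary. ∎

*Proof of Theorem 3.* Let $H=J(I-P)$. For $u\in L^2_0$, the Poincaré inequality gives $\|u\|\le C[u]$. Lemma 12 and Assumption 2 (ii) give $[u]^2\le C\langle u,Hu\rangle$. Thus $H$ and $H^*$ are invertible on $L^2_0$ by the Lax–Milgram theorem. The operator $\mathcal L$ is invertible there by (1.4).

Given $f_1,f_2\in L^2_0$, put $u=(H^*)^{-1}f_1$ and $v=\mathcal L^{-1}f_2$. Then
$$[u]^2\le C\langle u,f_1\rangle\le C[u]\,\|f_1\|,$$
so $[u]\le C\|f_1\|$. Proposition 14 yields
$$|\langle f_1,(\mathcal L^{-1}-H^{-1})f_2\rangle|=|\langle u,Hv-\mathcal Lv\rangle|\le o(1)\|f_1\|\,\|f_2\|.$$
For hit-and-run the factor is $C\sigma$. ∎

*Proof of Theorem 1.* For a unit vector $e$,
$$\int(e\cdot\nabla U)^2d\pi=\int e\cdot\nabla^2U\,e\,d\pi\le K.\tag{4.4}$$
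Since $\operatorname{Cov}_\pi(e\cdot x,e\cdot\nabla U)=1$, we get $\operatorname{Var}_\pi(e\cdot x)\ge1/K$. Together with (1.4), this shows that $c\le\lambda_1(\mathcal L)\le C$. For every reversible rule, Corollary 4 therefore gives
$$J\operatorname{Gap}(P)=\lambda_1(\mathcal L)+O(\varepsilon_d).\tag{4.5}$$
The first claim is the case $(a,b)=(1,1/2)$. The coefficients of $\mathrm{Met}_{s_*}$ are $a(s_*)\,(1,1/2)$. Its limit operator is thus $a(s_*)$ times that of $\mathrm{HR}_1$, which proves the second claim. ∎

## 5 Estimates for the spectral gap

*Proof of Theorem 5.* By (4.5), it suffices to estimate $\lambda_1(\mathcal L)$.

The eigenvalues of $A$ lie between $\min\{a,b\}$ and $\max\{a,b\}$, which gives the bounds involving $\lambda_\pi$. By (4.4) and $|\nu\cdot e|\le2|g\cdot e|$, we have $\mathcal D(e\cdot x)=a+O(\sigma^2)$. Taking $e$ to be a top eigenvector of $\operatorname{Cov}\pi$ completes part 1.

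For part 2, let $v\in C_c^\infty$, take $F,\beta,M$ as in Section 2.2, and put
$$G=AF=aF+(b-a)\beta\nu.$$
By (1.5),
$$\|\mathcal Lv\|^2\ge\int\big(\operatorname{tr}[(\nabla G)^2]+\mu|G|^2\big)d\pi.\tag{5.1}$$

Write $\nu=\rho g$ with $\rho=1/\max\{|g|,1/2\}$. Then $\nabla\nu=\rho\sigma\nabla^2U+g(\nabla\rho)^T$, where $|g||\nabla\rho|\le C\sigma$. Also
$$\nabla G=A\nabla^2v+(b-a)\big(\beta\nabla\nu+\nu F^T\nabla\nu\big).$$
Define the symmetric matrix
$$S=\nabla^2v+a^{-1}(b-a)\beta\rho\sigma\nabla^2U.$$
The difference $\nabla G-AS$ is a sum of three matrices of rank at most one, each of norm at most $C\sigma|F|$. The eigenvalues of $AS$ are real, so $\operatorname{tr}[(AS)^2]\ge(\operatorname{tr}AS)^2/d$. It follows that
$$\int\operatorname{tr}[(\nabla G)^2]\,d\pi\ge d^{-1}\|\operatorname{div}G\|^2-C\sigma M^2.$$

Now $\sigma\operatorname{div}G=g\cdot G-\sigma\mathcal Lv$. By (1.7) and Lemmas 8 and 13, this differs from $b\beta$ by at most $C\sigma M$ in $L^2$. Where $|\nu|=1$ we have $|G|^2=a^2(|F|^2-\beta^2)+b^2\beta^2$. Insert these facts and (2.4) into (5.1) to get
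$$\|\mathcal Lv\|^2\ge\int\Big(\mu a^2(|F|^2-\beta^2)+(\mu+J/d)\,b^2\beta^2\Big)d\pi-C\sigma M^2.$$

Since $\mathcal D(v)=\int\big(a(|F|^2-\beta^2)+b\beta^2\big)d\pi$ and $M\le C\|\mathcal Lv\|$, we obtain
$$(1+C\sigma)\|\mathcal Lv\|^2\ge\min\{a\mu,\ b(\mu+J/d)\}\,\langle v,\mathcal Lv\rangle.$$
This holds on a core, and $\mathcal L\ge c$ on $L^2_0$. The spectral theorem gives the lower bound.

For $\mathcal N(0,\mu^{-1}I)$ we have $J/d=\mu$. The test functions $x_1$ and $|x|^2$ have Rayleigh quotients $a\mu+O(\sigma^2)$ and $2b\mu+O(\sigma^2)$. This proves equality. ∎

*Proof of Theorem 7.* For part 1, let $v$ be a signed basis vector. By reversibility, the step $y\to y+sv$ of $Q_*$ has probability at most $\min\{1,e^{-V_y(sv)}\}$ for almost every $y$. The Gaussian mean of this bound is $2\Phi(-s/2)\le e^{-s^2/8}$. Hence
$$a\le\tfrac12s^2\min\{1,\,2ke^{-s^2/8}\}\le4\log(2k),$$
and Theorem 5 applies.

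For part 2, fix $\tau\in(0,1)$ and take $s^2=8(1-\tau)\log n$. For the Gaussian potential, each trial weight has the form $\exp(-sY_i/2-s^2/4)$, after a signed permutation of coordinates. On an accepted move in direction $v$, put $\zeta=v\cdot(Y+Y')/2$. Then $|Y'|^2-|Y|^2=2s\zeta$.

By formula (A.1) below, the law of $\zeta$ on the event of acceptance has density
$$f_n(\zeta)=\Phi'(\zeta)\ \mathbb E\,\frac{n^\tau}{\max\{e^{-s\zeta/2}+R,\ e^{s\zeta/2}+R'\}}.$$
Here $R$ and $R'$ are each sums of $n-1$ independent trial weights, and we used $ne^{-s^2/8}=n^\tau$. Thus
$$a=\tfrac12s^2\int f_n\,d\zeta,\qquad b=\tfrac12s^2\int\zeta^2f_n\,d\zeta.$$

We claim that $n^{-\tau}R\to1$ in probability as $n\to\infty$. With $r=s/2$, this variable has the law of $n^{-1}\sum_{i<n}e^{rY_i-r^2/2}$. Discard the terms with $Y_i>r+\sqrt r$. Their total contribution has mean at most $\Phi(-\sqrt r)\to0$. Each remaining summand has mean at most one and is bounded by $e^{r^2/2+r^{3/2}}=n^{1-\tau+o(1)}$. The variance of their normalized sum therefore tends to zero, which proves the claim.

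The same holds for $R'$, and $e^{s|\zeta|/2}=n^{o(1)}$ for fixed $\zeta$. Fatou's lemma gives
$$\liminf_{n\to\infty}\frac{\min\{a,b\}}{\log n}\ge4(1-\tau).$$
Choose $\tau<\delta/4$ and apply Theorem 5. ∎

## Appendix A. Verification of the examples

**Continuity.** The Metropolis and multiple-try rules depend continuously on finitely many values of $V$.

For the other rules, let $V_n\to V_y$ within one class. The strongly convex functions approximating the $V_n$ are uniformly bounded on the unit ball, so their gradients at $0$ are bounded. Hence $V_n(t)\ge c|t|^2-C$, uniformly in $n$. By dominated convergence, the normalized densities $e^{-V_n}$ converge in $L^1$. So do the normalized indicators of $\{V_n<E\}$, for each $E>0$. For $k=1$, distribution functions and quantiles converge as well. This proves Assumption 2 (i).

**Hit-and-run and overrelaxation.** For hit-and-run, $Y$ and $Y'$ are independent. For overrelaxation they are jointly Gaussian with correlation $\omega$. The stated coefficients follow from (1.1).

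The Metropolis rule is a rule on $\mathbb R^k$, so (2.1) gives Assumption 2 (ii) for hit-and-run. Overrelaxation has eigenvalues $\omega^j$ on every fibre. Hence its form is at least $(1-|\omega|)\mathcal E_{\mathrm{HR}_1}$.

**Slice sampling.** Given the fibre and the level $U(x)+E$, the point $x$ is uniform on the slice. The rule resamples this conditional law and is therefore reversible.

As in [17], a Metropolis step can be realized by accepting exactly when the proposal lies in the slice. This preserves the same conditional law. Therefore
$$\mathcal E_{\mathrm{Met}_s}(u)\le2\,\mathbb E\operatorname{Var}(u\mid Z,\text{fibre},\text{level})=2\mathcal E_P(u).$$

For the Gaussian potential, the slice is a centred ball whose squared radius $r^2$ has law $\chi^2_{k+2}$. Given $r$, the vector $Y$ has mean zero and $|Y|^2$ has mean $kr^2/(k+2)$. Thus $a=k$ and
$$b=\tfrac14\,\mathbb E\operatorname{Var}(|Y|^2\mid r)=\tfrac14\Big(2k-\frac{2k^2}{k+2}\Big)=\frac k{k+2}.$$

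**Metropolis.** On the event of acceptance, $\zeta=(Y_1+Y_1')/2$ has density $\Phi'(|\zeta|+s/2)$. Integrating $s^2/2$ and $s^2\zeta^2/2$ against this density gives (1.3). The ratio $b/a$ is the second moment of the probability density proportional to $e^{-\zeta^2/2-s|\zeta|/2}$. It decreases strictly from $1$ to $0$ as $s$ increases, so $s_*$ exists and is unique.

**Multiple tries.** For a signed basis vector $v$, the probability of moving from $y$ to $y'=y+sv$ is
$$\frac n{2k}\,w(y,y')\ \mathbb E\,\frac1{\max\{w(y,y')+R,\ w(y',y)+R'\}}.\tag{A.1}$$
Here the other $2n-2$ basis vectors receive random signs and are split at random into two equal groups. The variable $R$ sums the weights at $y$ over the first group, and $R'$ sums the weights at $y'$ over the second. Both the expectation and $e^{-W(y)}w(y,y')$ are symmetric in $y$ and $y'$. So the rule is reversible.

In $\mathbb R^d$, the trial and reference directions are independent standard Gaussian vectors. At any point $x$, the weight in direction $z$ is at most
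$$\exp\big(-\tfrac12s\,g(x)\cdot z+\tfrac14Ks^2\sigma^2|z|^2\big).$$
This is bounded by a constant on $\{g(x)\cdot z\ge0,\ |z|^2\le2d\}$, an event of probability at least $1/4$. Hence $R,R'\le C$ with probability at least $4^{-2n}$.

The transition density off the diagonal is therefore at least a constant times the Gaussian proposal density times
$$\frac{w}{\max\{w,1/w\}}=\min\{1,w^2\},\qquad w^2=e^{U(x)-U(x')}.$$
This is the Metropolis acceptance probability, so Assumption 2 (ii) holds.
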